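\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\F}{\mathbf F}
\newcommand{\ba}{\mathbf a}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\comp}{comp}

\begin{document}

\title{Multi-stage Moving Target Defense against Band-Limited Attacks:
The Exact Time Budget and a Universal Optimal Schedule in Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

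\begin{abstract}
Multi-stage moving target defense (MMTD) exposes false data injection
attacks by running security-oriented reactance settings for a small share
of the time and the economic setting for the rest. Its analysis assumes a
frozen attack vector, and so cannot tell how small that share may be. This
paper determines the share for band-limited attacks in any linear
measurement model. We say that a schedule protects bandwidth $b$ if, on
every closed frequency set of measure below $b$, the residual energy of an
attack is at least a constant times its energy. The constant may depend on
the system and the set. We prove that the largest bandwidth protected by
residual matrices $\F_i$ with time shares $\mu_i$ is
$\min_W\sum_i\mu_i\dim(\F_iW)/\dim W$, taken over nonzero subspaces $W$.
Periodic schedules protect no positive bandwidth. In contrast, we prove the
existence of one irrational rotation that attains the maximum for all
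systems and all time shares. The main tool is an extension of the
Chebotar\"ev--Tao uncertainty principle to vector signals constrained to
subspaces. For DC grids with one flow meter per line and any device
deployment, the best use of a time share $\omega$ protects exactly
$\min\{\omega,\eta\omega,\eta/(1+\eta)\}$, where $\eta$ is an explicit
graph parameter. Two settings per device suffice.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{false} data injection (FDI) attack changes meter readings
so that they still agree with the operator's network model. Bad data
detection (BDD) then has no reason to raise an alarm \cite{liu}. Moving
target defense (MTD) breaks this agreement by changing line reactances with
distributed flexible AC transmission system (D-FACTS) devices. The change
has a cost, since the devices leave the setting that minimizes losses
\cite{cost}.

Wang \textit{et al.} \cite{wang} proposed to share time between the two
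goals. Their multi-stage MTD (MMTD) runs several security-oriented schemes
during a fraction $\omega$ of each cycle, and the economic scheme
otherwise. An attack vector that stays fixed must then pass the tests of
all schemes. They showed that all such attacks can be detected exactly when
the grid has no single-line cut and the devices cover a spanning tree. Two
problems remain.

1) \textbf{The time needed for security is unknown.} Against a frozen
attack, every $\omega>0$ gives the same rank condition, so security appears
to be almost free. The reason given in \cite{wang} for freezing the attack
is that frequent changes are easy to notice. This only limits how much the
attack can vary. Once it varies, the security stages are samples of a
vector signal, and each sample reveals only part of the vector.

2) \textbf{A repeating schedule can be avoided.} An attacker who knows the
cycle can pause during the security stages. This attack contains only
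finitely many frequencies and leaves no residual. A defense should
therefore work for frequencies that are chosen after the schedule is known.

We solve both problems for linear measurement models, measuring the
variability of an attack by the total length of its spectrum. The attacker
may control every meter and know the whole schedule. Our contributions are
the following.
\begin{itemize}
\item We find the exact bandwidth that any finite set of schemes can
protect with given time shares (Theorem~\ref{th:main}). The least average
operating cost of protecting a given bandwidth is then the value of a
linear program (Corollary~\ref{co:lp}).
\item We prove that the optimum has a universal schedule. Give each scheme
an arc of the circle, and at time $t$ run the scheme whose arc contains
$\alpha t$. There is one $\alpha$ that works for all systems, time shares
and closed spectra below the threshold. The detection margin is positive
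but depends on these data. The proof rests on a new uncertainty principle
for vector signals (Theorem~\ref{th:up}).
\item For DC grids with one flow meter per line, we also optimize over the
schemes. This gives the least $\omega$ in closed form for every topology
and deployment (Theorem~\ref{th:grid}). The conditions of \cite{wang} are
exactly those under which some positive bandwidth can be protected.
\end{itemize}

Section~\ref{sec:pre} gives the model and earlier work, and
Section~\ref{sec:idea} explains the problem on three buses.
Section~\ref{sec:cap} proves the general results. Section~\ref{sec:imp}
applies them to cost, topology and deployment. Sections~\ref{sec:dis}
and~\ref{sec:con} discuss their scope and conclude.

\section{Preliminaries}\label{sec:pre}

This section fixes the measurement model and the notion of a schedule.
Boldface letters denote vectors and matrices, and $y_+=\max\{y,0\}$.

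\subsection{FDI Attacks against State Estimation}

Under an attack $\ba$, the operator receives
$\mathbf z=\mathbf H\bth+\ba+\mathbf w$. Here
$\mathbf H\in\mathbb R^{m\times n}$ has rank $n\ge1$, $\bth$ is the unknown
state, and $\mathbf w$ is Gaussian noise with covariance $\mathbf R\succ0$.
A \emph{residual matrix} is any $\F$ with $\ker\F=\col(\mathbf H)$. One
choice is $\F=(\mathbf I-\mathbf P)\mathbf R^{-1/2}$, where $\mathbf P$
projects orthogonally onto $\col(\mathbf R^{-1/2}\mathbf H)$. Then
$\|\F\ba\|^2$ is the noncentrality parameter of the BDD statistic
\cite{xu}. Other choices change this quantity by bounded factors.

Our main example is the \emph{flow-metered DC model} of \cite{wang}. The
grid is a connected graph with $n+1$ buses and a set $E$ of $m$ lines, and
the measurements are the line flows. Let $\mathbf A$ be the $m\times n$
reduced incidence matrix and $\mathbf G$ the loop matrix, so that
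$\ker\mathbf G=\col(\mathbf A)$. For positive reactances $\bx$ and
$\mathbf X=\operatorname{diag}(\bx)$,
\[
\mathbf H(\bx)=\mathbf X^{-1}\mathbf A,\qquad \F(\bx)=\mathbf G\mathbf X .
\]

\subsection{Moving Target Defense}

A \emph{scheme} is a setting of the devices. Let schemes $1,\dots,N$ have
residual matrices $\F_1,\dots,\F_N$. Time is divided into slots $t\in\Z$,
with one measurement scan per slot. A \emph{schedule} is a map
$\sigma:\Z\to\{1,\dots,N\}$. It has \emph{time shares} $\bmu$ if the
fraction of slots in $[1,T]$ with $\sigma(t)=i$ tends to $\mu_i$. The state
may change arbitrarily between slots. An attack is now a sequence $\ba(t)$,
with energy and residual energy
\[
\|\ba\|^2=\sum_t\|\ba(t)\|^2,\qquad
\mathcal E_\sigma(\ba)=\sum_t\|\F_{\sigma(t)}\ba(t)\|^2 .
\]

\subsection{Related Work}

Zhang \textit{et al.} \cite{zhang} analyzed MTD through the dimension of
the stealthy attack space. Lakshminarayana and Yau \cite{cost} studied the
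cost of one perturbation. Xu \textit{et al.} \cite{xu} related its
worst-case detection rate under noise to the smallest principal angle. The
survey \cite{survey} discusses timing in terms of how long an attacker
needs to learn the grid. These works do not determine the time shares
needed against a time-varying attack.

The closest mathematical results concern sampling. Landau \cite{landau}
proved that stable sampling of a scalar signal needs a density at least
equal to the measure of its spectrum. Olevskii and Ulanovskii \cite{ou}
constructed one sampling set for all compact spectra of smaller measure.
Matei and Meyer \cite{mm} showed that simple quasicrystals, which come from
a rotation and one interval, have this property. The form of our schedule
is taken from theirs. For vector signals, Venkataramani and Bresler
\cite{vb} gave necessary density conditions, and the recent paper
\cite{mimo} reconstructs from periodic samples under a full-rank assumption
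on the aliasing matrices. In those works each scalar output has its own
sampling times. In MMTD, all rows of one matrix are observed together and
different matrices exclude each other. To our knowledge, no optimal or
universal schedule was known in this setting.

We use several known ideas. The upper bound follows Landau's trace
argument. Our subspace condition is of the type that governs
Brascamp--Lieb inequalities \cite{bcct}. Lemma~\ref{le:zeros} is an
additive form of the folded Wronskian argument of Guruswami and Kopparty
\cite{gk}, whose subspace designs were linked to those inequalities in
\cite{bcdz}. Lemma~\ref{le:red} is a semistable reduction statement in the
spirit of Langton \cite{langton}, proved here by the compactness argument
of \cite{bcct}. Reduction modulo $1-\zeta$ is a classical route
\cite{frenkel} to Chebotar\"ev's theorem, which is equivalent to Tao's
uncertainty principle \cite{tao}.

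\section{Basic Idea of MMTD Scheduling}\label{sec:idea}

We first show why MMTD is a sampling problem, and then describe the
schedule.

\subsection{Case Study}

The 3-bus system of \cite[Table I]{wang} has one loop. With the lines
oriented along it, the residual matrix is the row of reactances. The
economic scheme and the two security schemes give
\begin{align*}
\F_1&=[\,0.0606\ \ 0.0686\ \ 0.0763\,],\\
\F_2&=[\,0.0605\ \ 0.0572\ \ 0.0636\,],\\
\F_3&=[\,0.0479\ \ 0.0572\ \ 0.0604\,],
\end{align*}
with reported losses of $1.167$, $1.310$ and $1.806$ MW. These rows are
linearly independent and can serve as coordinates. Scheme $i$ then samples
the $i$-th coordinate of the attack at rate $\mu_i$. Scalar sampling theory
therefore places the threshold at $\min_i\mu_i$.

In general no such coordinates exist. Already three distinct lines in a
plane cannot all be coordinate axes. The schemes give overlapping partial
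views, and the problem does not split into scalar problems.

\subsection{Framework of the Schedule}

Let $\T=\mathbb R/\Z$. Partition $\T$ into half-open arcs $I_1,\dots,I_N$
of lengths $\mu_1,\dots,\mu_N$. The \emph{rotation schedule} with step
$\alpha$ is
\begin{equation}\label{eq:rot}
\sigma(t)=i\quad\Longleftrightarrow\quad \alpha t\bmod 1\in I_i .
\end{equation}
For irrational $\alpha$ it has time shares $\bmu$, by equidistribution. We
answer two questions.

1) What is the best detection capability available with shares $\bmu$, and
does \eqref{eq:rot} reach it?

2) How much time must a given grid spend away from its economic scheme?

\section{Detection Capability of MMTD Schedules}\label{sec:cap}

This section defines the metric, bounds it, and shows that the bound is
attained. The $\F_i$ may be arbitrary complex matrices with $m$ columns.

\subsection{The Metric for Detection Capability}

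Write $\hat\ba(f)=\sum_t\ba(t)e^{-2\pi\mathrm jft}$. For
$\Omega\subseteq\T$ of Lebesgue measure $|\Omega|$, let $\mathcal B_\Omega$
consist of the $\ba\in\ell^2(\Z;\C^m)$ with $\hat\ba=0$ almost everywhere
outside $\Omega$. A slowly varying attack corresponds to
$\Omega=[-b/2,b/2]$.

\begin{definition}
A schedule is \emph{stable} on $\Omega$, with \emph{margin} $c>0$, if
$\mathcal E_\sigma(\ba)\ge c\|\ba\|^2$ for all $\ba\in\mathcal B_\Omega$.
Its \emph{protected bandwidth} $b(\sigma)$ is the largest $b\in[0,1]$ such
that it is stable on every closed $\Omega$ with $|\Omega|<b$.
\end{definition}

Without stability, attacks of any prescribed energy have arbitrarily small
residual energy and are lost in the noise. Complex attacks are only a
convenience. If the $\F_i$ are real and $\Omega=-\Omega$, taking real and
imaginary parts shows that real attacks give the same notion of stability.

\begin{definition}
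For weights $\bu\in[0,\infty)^N$, put
\begin{equation}\label{eq:beta}
\beta(\bu)=\min_{W}\frac{\sum_iu_i\dim(\F_iW)}{\dim W},
\end{equation}
where $W$ ranges over the nonzero subspaces of $\C^m$.
\end{definition}

For positive weights, $\beta(\bu)>0$ means $\bigcap_i\ker\F_i=\{\mathbf0\}$.
This is the completeness condition of \cite{wang}. Note that
$\beta(s\bu)=s\beta(\bu)$ for $s\ge0$.

\begin{lemma}\label{le:beta}
(a) If $e\ge0$ and $u_i\ge v_i-e$ for all $i$, then
$\beta(\bu)\ge\beta(\mathbf v)-Ne$.
(b) For fixed $\bu$, $\gamma$ and matrix sizes, the tuples $(\F_i)$ with
$\beta(\bu)\ge\gamma$ form an open set.
\end{lemma}
\begin{IEEEproof}
Part (a) follows from $\dim(\F_iW)\le\dim W$. For (b), fix $w=\dim W$. The
numerator of \eqref{eq:beta} is lower semicontinuous in $((\F_i),W)$ and
takes finitely many values. So the set where it is below $\gamma w$ is
closed. The Grassmannian is compact, so the projection of this set to the
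tuples is closed. Take the union over $w$ and pass to the complement.
\end{IEEEproof}

\subsection{An Upper Bound for All Schedules}

The bound also covers schedules that use infinitely many schemes.

\begin{theorem}\label{th:upper}
Let $\F(t)$, $t\in\Z$, be a bounded sequence of matrices. Suppose that
$\sum_t\|\F(t)\ba(t)\|^2\ge c\|\ba\|^2$ on $\mathcal B_\Omega$, with $c>0$.
Then every subspace $W\subseteq\C^m$ satisfies
\[
|\Omega|\dim W\le\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\dim(\F(t)W).
\]
\end{theorem}
\begin{IEEEproof}
Let $w=\dim W$ and $\|\F(t)\|^2\le B$. On $\ell^2(\Z;W)$, let $\Pi$ be the
orthogonal projection onto the sequences in $\mathcal B_\Omega$. It is
convolution with $\kappa(t)=\int_\Omega e^{2\pi\mathrm jft}df$, and
$\kappa(0)=\sum_t|\kappa(t)|^2=|\Omega|$. Put $M=\Pi1_{[1,T]}\Pi$. Then
$0\preceq M\preceq I$, $\tr M=wT|\Omega|$, and
\[
\tr(M-M^2)=w\sum_s\min\{|s|,T\}|\kappa(s)|^2=o(T).
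\]
The equations $\F(t)\ba(t)=\mathbf0$, $1\le t\le T$, define a subspace of
codimension at most $R_T=\sum_{t=1}^T\dim(\F(t)W)$ in the range of $\Pi$.
On this subspace,
\[
c\|\ba\|^2\le B\bigl(\|\ba\|^2-\langle M\ba,\ba\rangle\bigr).
\]
Hence at most $R_T$ eigenvalues of $M$ exceed $1-c/B$. Every other
eigenvalue $\lambda$ satisfies $\lambda\le(B/c)\lambda(1-\lambda)$.
Summing gives $wT|\Omega|\le R_T+o(T)$.
\end{IEEEproof}

\subsection{An Uncertainty Principle for Switched Measurements}

We next show that a periodic attack with zero residual needs many
frequencies. Throughout, $p$ is a prime, $\Z_p=\Z/p\Z$, and
$\Delta g(t)=g(t+1)-g(t)$. The first lemma counts zeros in characteristic
$p$.

\begin{lemma}\label{le:zeros}
Let $\Bbbk$ be a field of characteristic $p$, and let $\bar\F_i$ be linear
maps on $\Bbbk^m$. Let $T_1,\dots,T_N\subseteq\Z_p$ be disjoint runs of
consecutive residues. Suppose that a nonzero $\mathbf g\in\Bbbk[t]^m$ has
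degree less than $d\le p$ and satisfies $\bar\F_i\mathbf g(t)=\mathbf0$ for
$t\in T_i$. Then the span $W$ of its coefficient vectors satisfies
\[
\sum_i(|T_i|-m+1)_+\dim(\bar\F_iW)\le(d-1)\dim W .
\]
\end{lemma}
\begin{IEEEproof}
Put $w=\dim W$. In any basis of $W$, the coordinates $g_1,\dots,g_w$ of
$\mathbf g$ are linearly independent polynomials. Choose the basis so that
they are monic with distinct degrees $d_1,\dots,d_w<d$. Let
\[
\Gamma(t)=\det\,[\,g_j(t+s)\,]_{1\le j\le w,\ 0\le s<w}.
\]
Column operations replace $g_j(t+s)$ by $\Delta^sg_j(t)$. This equals
$d_j(d_j-1)\cdots(d_j-s+1)t^{d_j-s}$ plus lower terms, and is zero for
$s>d_j$. So the coefficient of $t^{\sum d_j-\binom w2}$ in $\Gamma$ is
$\prod_{j<j'}(d_{j'}-d_j)$, which is nonzero in $\Bbbk$. Thus
$\Gamma\ne0$, and $\deg\Gamma\le w(d-1)$.

Suppose that $t,\dots,t+w-1\in T_i$. All columns then lie in
$W\cap\ker\bar\F_i$, so the matrix has corank at least $\dim(\bar\F_iW)$ at
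$t$. Constant row operations make that many rows vanish at $t$. Hence
$\Gamma$ has a zero of at least that order. Each $T_i$ contains at least
$(|T_i|-m+1)_+$ such points, and the claim follows.
\end{IEEEproof}

To use this lemma we must reduce the matrices modulo $p$. A careless
reduction may lower $\beta$. The next lemma shows that a suitable basis
prevents this for every prime, which is what makes a single schedule
possible for all systems.

Let $\mathbb L$ be a finite extension of the $p$-adic field $\mathbb Q_p$.
Let $\cO$ be its ring of integers, $\tau$ a generator of the maximal ideal,
and $\Bbbk=\cO/\tau\cO$. Normalize the valuation so that $\tau$ has value
one. A \emph{lattice} is the $\cO$-span of a basis, and $\len$ denotes the
length of an $\cO$-module.

\begin{lemma}\label{le:red}
Let $\F_i$ be matrices over $\mathbb L$, let $u_i\ge0$ be integers, and let
$\gamma$ be rational. Suppose that
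\begin{equation}\label{eq:ss}
\sum_iu_i\dim(\F_iW)\ge\gamma\dim W
\end{equation}
for all subspaces $W\subseteq\mathbb L^m$. Then there is a lattice
$\Lambda\subset\mathbb L^m$ whose induced maps
$\bar\F_i:\Lambda/\tau\Lambda\to\F_i\Lambda/\tau\F_i\Lambda$ satisfy
\eqref{eq:ss} for all $\Bbbk$-subspaces of $\Lambda/\tau\Lambda$.
\end{lemma}
\begin{IEEEproof}
Choose coordinates in the image of $\F_i$ so that $\F_i\cO^m=\cO^{r_i}$,
where $r_i$ is its rank. For lattices $\Lambda\supseteq\cO^m$, define
\[
\Phi(\Lambda)=\sum_iu_i\len(\F_i\Lambda/\cO^{r_i})
-\gamma\len(\Lambda/\cO^m).
\]
We first show that $\Phi$ is bounded below. By the Smith normal form,
$\Lambda=\bigoplus_j\tau^{-k_j}\cO\mathbf e_j$, where
$\mathbf E=[\mathbf e_1\cdots\mathbf e_m]\in GL_m(\cO)$ and
$k_1\ge\dots\ge k_m\ge k_{m+1}:=0$. Here $\len(\Lambda/\cO^m)=\sum_jk_j$.

Fix $\mathbf E^0\in GL_m(\cO)$. Let $S_i$ be the set of $j$ for which
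column $j$ of $\F_i\mathbf E^0$ is not in the span of the earlier columns.
Applying \eqref{eq:ss} to the span of the first $j$ columns of
$\mathbf E^0$ gives $\sum_iu_i|S_i\cap[1,j]|\ge\gamma j$. Multiply by
$k_j-k_{j+1}$ and sum over $j$ to get
\begin{equation}\label{eq:abel}
\sum_iu_i\sum_{j\in S_i}k_j\ge\gamma\sum_jk_j .
\end{equation}
The determinant of the columns $S_i$ of $\F_i\mathbf E$ is nonzero at
$\mathbf E^0$. Its valuation is therefore a constant $v_i$ on a
neighborhood of $\mathbf E^0$. For $\mathbf E$ in this neighborhood,
$\F_i\Lambda$ contains the vectors $\tau^{-k_j}\F_i\mathbf e_j$,
$j\in S_i$. Comparing determinants gives
\[
\len(\F_i\Lambda/\cO^{r_i})\ge\sum_{j\in S_i}k_j-v_i .
\]
With \eqref{eq:abel}, this yields $\Phi(\Lambda)\ge-\sum_iu_iv_i$, whatever
the $k_j$. Finitely many such neighborhoods cover the compact group
$GL_m(\cO)$. So $\Phi$ is bounded below.

The values of $\Phi$ have a common denominator, so some $\Lambda$ minimizes
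it. Given a subspace $W\subseteq\Lambda/\tau\Lambda$, let $\Lambda'$ be
$\tau^{-1}$ times its preimage in $\Lambda$. Then
$\Lambda'\supseteq\Lambda$, and multiplication by $\tau$ gives
$\Lambda'/\Lambda\cong W$ and $\F_i\Lambda'/\F_i\Lambda\cong\bar\F_iW$.
Thus $\Phi(\Lambda')\ge\Phi(\Lambda)$ is the required inequality.
\end{IEEEproof}

\begin{theorem}\label{th:up}
Let $p$ be any prime. Let $T_1,\dots,T_N\subseteq\Z_p$ be disjoint
arithmetic progressions with the same nonzero difference, and put
$u_i=(|T_i|-m+1)_+$. If a nonzero $\bq:\Z_p\to\C^m$ satisfies
$\F_i\bq(t)=\mathbf0$ for all $i$ and $t\in T_i$, then $\bq$ has at least
$\beta(\bu)+1$ nonzero Fourier coefficients.
\end{theorem}
\begin{IEEEproof}
A dilation of $\Z_p$ only permutes the Fourier coefficients, so assume that
the difference is one. Let $\zeta=e^{2\pi\mathrm j/p}$, let
$s_1,\dots,s_d$ be the frequencies of $\bq$, and let $S=1+\Delta$ be the
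shift. Then
\begin{equation}\label{eq:rec}
(S-\zeta^{s_1})\cdots(S-\zeta^{s_d})\,\bq=\mathbf0 .
\end{equation}
The field $\C$ is isomorphic to the algebraic closure of $\mathbb Q_p$,
since both are algebraically closed of characteristic zero and have the
cardinality of the continuum. Identify them. A finite extension $\mathbb L$
of $\mathbb Q_p$ contains $\zeta$ and the entries of all $\F_i$ and
$\bq(t)$. Extension of scalars preserves dimensions, so \eqref{eq:ss} holds
with the rational number $\gamma=\beta(\bu)$. Take $\Lambda$ from
Lemma~\ref{le:red}.

Scale $\bq$ by a power of $\tau$ so that all its values lie in $\Lambda$
and some value lies outside $\tau\Lambda$. Its reduction
$\bar\bq:\Z_p\to\Lambda/\tau\Lambda$ is nonzero, and
$\bar\F_i\bar\bq=\mathbf0$ on $T_i$. The root $\zeta$ lies in $\cO$ and
reduces to $1$, since $y^p-1=(y-1)^p$ over $\Bbbk$. So \eqref{eq:rec}
becomes $\Delta^d\bar\bq=\mathbf0$.

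The function $\bar\bq$ is represented by a unique polynomial of degree less
than $p$. On nonconstant polynomials of such degree, $\Delta$ lowers the
degree by exactly one. Hence this polynomial has degree less than $d$.
Lemmas~\ref{le:zeros} and~\ref{le:red} now give a nonzero $W$ with
\[
\beta(\bu)\dim W\le\sum_iu_i\dim(\bar\F_iW)\le(d-1)\dim W .
\]
\end{IEEEproof}

For $m=1$, let each zero of $\bq$ be its own progression, with $\F_i=1$.
Theorem~\ref{th:up} then reads
$|\operatorname{supp}\bq|+|\operatorname{supp}\hat\bq|\ge p+1$, which is
the theorem of \cite{tao}. For $m\ge2$, $u_i$ cannot be replaced by
$|T_i|$. Indeed, $\bq(t)=(1,\zeta^t)^{\mathsf T}$ has two frequencies and is
annihilated at time $t$ by $[\,\zeta^t\ \ {-1}\,]$, although these $p$ rows
have $\beta(1,\dots,1)=p/2$.

\subsection{Detection Capability for a Known Spectrum}

Theorem~\ref{th:up} gives stability on the whole time axis.

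\begin{lemma}\label{le:per}
Let $p$, $T_i$ and $\bu$ be as in Theorem~\ref{th:up}. Suppose that each
set $\{f+s/p:s\in\Z_p\}$ meets $\Omega$ in at most $d$ points, where
$d\le\beta(\bu)$. Then there is $c>0$ with
\[
\sum_i\sum_{t\bmod p\in T_i}\|\F_i\ba(t)\|^2\ge c\|\ba\|^2,
\qquad\ba\in\mathcal B_\Omega .
\]
One $c$ serves for any compact set of tuples $(\F_i)$ on which
$\beta(\bu)\ge d$.
\end{lemma}
\begin{IEEEproof}
The functions $\bq:\Z_p\to\C^m$ of unit norm with at most $d$ frequencies
form a compact set. By Theorem~\ref{th:up},
$\sum_i\sum_{t\in T_i}\|\F_i\bq(t)\|^2$ is positive on it. It is jointly
continuous in $\bq$ and $(\F_i)$, so it has a lower bound $c>0$ with the
stated uniformity.

For $0\le f<1/p$, put $\bq_f(t)=\sum_s\hat\ba(f+s/p)\zeta^{st}$. For almost
every $f$ it has at most $d$ frequencies, and
$\ba(t)=\int_0^{1/p}e^{2\pi\mathrm jft}\bq_f(t)\,df$. For any matrix $\F$
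and residue $t$, Parseval's identity gives
\[
\sum_{k\in\Z}\|\F\ba(t+kp)\|^2=\frac1p\int_0^{1/p}\|\F\bq_f(t)\|^2df .
\]
Apply the lower bound to $\bq_f$ and integrate. The identity, used with
$\F=\F_i$ and with $\F=\mathbf I$, gives the claim.
\end{IEEEproof}

\begin{corollary}\label{co:known}
Let $\Omega$ be a union of $h$ arcs with $|\Omega|<\beta(\bmu)$, and let
$p\ge(Nm+h)/(\beta(\bmu)-|\Omega|)$ be prime. A repeated cycle of $p$ slots
that holds each scheme $i$ for at least $\lfloor\mu_ip\rfloor$ consecutive
slots is stable on $\Omega$.
\end{corollary}
\begin{IEEEproof}
Here $u_i\ge\mu_ip-m$. Lemma~\ref{le:beta}(a) gives
$\beta(\bu)\ge p\beta(\bmu)-Nm\ge p|\Omega|+h$. Apply Lemma~\ref{le:per}
with $d=p|\Omega|+h$.
\end{IEEEproof}

So the cycle format of \cite{wang}, with each stage held long enough,
approaches the best rate when the spectrum is known in advance.

\subsection{Detection Capability's Supremum for Unknown Spectra}

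We now let the attacker choose the spectrum after the schedule.

\begin{theorem}\label{th:main}
There is a dense $G_\delta$ set $\mathcal A\subset\T$ of irrational numbers
such that the following hold for all $m$ and $N$, all matrices
$\F_1,\dots,\F_N$ and all time shares $\bmu$.
\begin{enumerate}
\item[(a)] No schedule with shares $\bmu$ is stable on any measurable
$\Omega$ with $|\Omega|>\beta(\bmu)$.
\item[(b)] For each $\alpha\in\mathcal A$, the schedule \eqref{eq:rot} is
stable on every closed $\Omega$ with $|\Omega|<\beta(\bmu)$.
\item[(c)] A periodic schedule that uses a matrix with nonzero kernel, such
as any residual matrix, has $b(\sigma)=0$.
\end{enumerate}
In particular, the maximum of $b(\sigma)$ over schedules with shares $\bmu$
is $\beta(\bmu)$.
\end{theorem}
\begin{IEEEproof}
Part (a) is Theorem~\ref{th:upper}. For (c), let $K$ be the period and let
$\mathbf0\ne\mathbf v\in\ker\F_{\sigma(t_0)}$. Take a scalar sequence
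$\psi\in\ell^2$ with spectrum in $[-\delta,\delta]$ and $\psi(t_0)\ne0$.
Let $\ba(t)=\psi(t)\mathbf v$ for $t\equiv t_0\pmod K$, and
$\ba(t)=\mathbf0$ otherwise. This attack has zero residual. Its spectrum
lies in $K^{-1}\Z+[-\delta,\delta]$, whose measure tends to zero with
$\delta$. We prove (b) in four steps.

\emph{Step 1: Countably many instances.} Replacing $\F_i$ by
$(\F_i^*\F_i)^{1/2}$, we may take all matrices to be $m\times m$. An
\emph{instance} consists of integers $m$ and $N$ together with
\begin{itemize}
\item disjoint closed arcs $J_1,\dots,J_N$ with rational endpoints and
lengths $\boldsymbol\lambda=(\lambda_i)$;
\item a finite union $\Omega_0$ of closed arcs with rational endpoints, and
a rational $\varepsilon>0$;
\item a closed ball $\mathcal F$ of tuples $(\F_i)$, with rational center
and radius, on which $\beta(\boldsymbol\lambda)\ge|\Omega_0|+\varepsilon$.
\end{itemize}
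There are countably many instances. Call $\alpha$ \emph{good} for an
instance if there is $c_0>0$ such that
\[
Q_\alpha(\ba):=\sum_i\sum_{t:\,\alpha t\in J_i}\|\F_i\ba(t)\|^2
\ge c_0\|\ba\|^2
\]
for all $(\F_i)\in\mathcal F$ and $\ba\in\mathcal B_{\Omega_0}$. Steps 2
and 3 show that the good $\alpha$ contain a dense open set.

\emph{Step 2: Steps with prime denominator.} Choose $\delta>0$ so that
$\Omega_1=\Omega_0+[-\delta,\delta]$ has measure at most
$|\Omega_0|+\varepsilon/2$. It is a union of, say, $h$ arcs. Let $p$ be a
prime with $p\varepsilon/2\ge N(m+2)+h$, and let $1\le r<p$. For
$\varphi\in\T$, put
\[
T_i(\varphi)=\{t\in\Z_p:\ \varphi+rt/p+[-1/p,1/p]\subseteq J_i\}.
\]
These are disjoint, possibly empty, progressions with difference $r^{-1}$,
and $|T_i(\varphi)|\ge p\lambda_i-3$. By Lemma~\ref{le:beta}(a), their
weights satisfy
\[
\beta(\bu)\ge p\beta(\boldsymbol\lambda)-N(m+2)\ge p|\Omega_1|+h
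\]
throughout $\mathcal F$. Lemma~\ref{le:per} gives $c>0$ with
\begin{equation}\label{eq:phase}
\sum_i\sum_{t\bmod p\in T_i(\varphi)}\|\F_i\ba(t)\|^2\ge c\|\ba\|^2
\end{equation}
for all $\ba\in\mathcal B_{\Omega_1}$ and $(\F_i)\in\mathcal F$. Only
finitely many families $(T_i(\varphi))_i$ occur, so one $c$ serves for all
$\varphi$.

\emph{Step 3: Nearby steps.} Let $\|\F_i\|^2\le B$ on $\mathcal F$. Choose
a scalar sequence $\psi$ of unit energy with spectrum in
$[-\delta,\delta]$. Choose $L\ge1$ with
$\sum_{|t|>L}|\psi(t)|^2\le c/(2B)$, and let $|\alpha-r/p|<1/(pL)$.

For $\ba\in\mathcal B_{\Omega_0}$ and $s\in\Z$, the sequence
$\ba_s(t)=\psi(t-s)\ba(t)$ lies in $\mathcal B_{\Omega_1}$. Put
$\varphi_s=(\alpha-r/p)s$. If $|t-s|\le L$, then
\[
|\alpha t-\varphi_s-rt/p|=|\alpha-r/p|\,|t-s|<1/p .
\]
For these $t$, the condition $t\bmod p\in T_i(\varphi_s)$ implies
$\alpha t\in J_i$. Applying \eqref{eq:phase} to $\ba_s$ with phase
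$\varphi_s$ therefore gives
\[
c\|\ba_s\|^2\le Q_\alpha(\ba_s)+B\sum_{t:\,|t-s|>L}\|\ba_s(t)\|^2 .
\]
Sum over $s$ and use $\sum_s|\psi(t-s)|^2=1$. We obtain
$c\|\ba\|^2\le Q_\alpha(\ba)+(c/2)\|\ba\|^2$, so $\alpha$ is good.

The fractions $r/p$ of Step 2 are dense, so the union of these
neighborhoods is dense and open. Let $\mathcal A$ be the intersection of
these unions over all instances, with the rationals removed. By Baire's
theorem, $\mathcal A$ is a dense $G_\delta$ set.

\emph{Step 4: Arbitrary data.} Let $(\F_i)$, arcs $I_i$ and a closed
$\Omega$ with $|\Omega|<\beta(\bmu)$ be given. Discard the schemes with
$\mu_i=0$. Since $\Omega$ is compact, it lies in a finite union $\Omega_0$
of rational closed arcs with $|\Omega_0|<\beta(\bmu)$. By
Lemma~\ref{le:beta}(a), there are rational closed arcs $J_i\subseteq I_i$
and a rational $\varepsilon>0$ with
$\beta(\boldsymbol\lambda)\ge|\Omega_0|+\varepsilon$. By
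Lemma~\ref{le:beta}(b), this inequality holds on a rational closed ball
containing $(\F_i)$. These data form an instance. Every
$\alpha\in\mathcal A$ is good for it, and $\mathcal E_\sigma\ge Q_\alpha$.
This proves (b).
\end{IEEEproof}

For $m=1$ and $\F_i\in\{0,1\}$, part (b) says that $\{t:\alpha t\in I\}$ is
a universal sampling set for every finite union of arcs $I$, provided that
$\alpha\in\mathcal A$. The construction of \cite{mm} uses a single interval
but does not need a generic step.

The guarantee extends to persistent attacks. The spectrum of a bounded
sequence is the support of its Fourier transform as a distribution.

\begin{corollary}\label{co:pers}
Let $\sigma$ and $\Omega$ be as in Theorem~\ref{th:main}(b). There are
$c'>0$ and $L$ with the following property. If $\ba$ has spectrum in
$\Omega$, $M=\sup_t\|\ba(t)\|<\infty$ and $\|\ba(s)\|\ge M/2$, then
\[
\sum_{|t-s|\le L}\|\F_{\sigma(t)}\ba(t)\|^2\ge c'M^2 .
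\]
\end{corollary}
\begin{IEEEproof}
As $\Omega$ is closed, $\Omega_1=\Omega+[-\delta,\delta]$ has measure below
$\beta(\bmu)$ for small $\delta$. Let $c$ be the margin on $\Omega_1$, and
let $\|\F_i\|^2\le B$. Let $\hat\psi$ be a smooth probability density on
$[-\delta,\delta]$, so that $|\psi|\le\psi(0)=1$. The sequence
$\psi(t-s)\ba(t)$ lies in $\mathcal B_{\Omega_1}$ and has energy at least
$M^2/4$. Hence the displayed sum is at least
$M^2(c/4-B\sum_{|t|>L}|\psi(t)|^2)$. Take $L$ large and $c'=c/8$.
\end{IEEEproof}

\section{Implementation of MMTD Schedules}\label{sec:imp}

This section chooses the time shares, first for given schemes and then over
all schemes that a deployment allows.

\subsection{Least Operating Cost for Given Schemes}

Theorem~\ref{th:main} immediately gives the tradeoff between cost and
security.

\begin{corollary}\label{co:lp}
Let scheme $i$ cost $P_i$ per slot. Among schedules that have time shares
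and satisfy $b(\sigma)\ge b$, the least average cost is
\begin{align*}
\min_{\bmu}\ \ &\textstyle\sum_i\mu_iP_i\\
\text{s.t.}\ \ &\textstyle\sum_i\mu_i\dim(\F_iW)\ge b\dim W
\quad\text{for all }W,\\
&\textstyle\sum_i\mu_i=1,\quad\bmu\ge0 .
\end{align*}
\end{corollary}

Only finitely many of these constraints are distinct. In the case study, at
least $\dim W$ of the three rows are nonzero on $W$, so
$\beta(\bmu)=\min_i\mu_i$. For $b\le1/3$, the best shares are $(1-2b,b,b)$
and the least average loss is $1.167+0.782\,b$ MW.

\subsection{Least Time Share for a Given Topology and Deployment}

Consider the flow-metered DC model with devices on $D\subseteq E$. Let
$\bx^e$ be the economic scheme, with matrices $\mathbf X_e$, $\mathbf H_e$
and $\F_e$. Lines outside $D$ keep the reactance $x^e_l$. Each line
$l\in D$ has a bounded set of positive settings, containing $x^e_l$ and at
least one other value. A schedule may now use any sequence of admissible
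schemes. It \emph{has budget} $\omega\in[0,1]$ if the fraction of slots in
$[1,T]$ that do not use $\bx^e$ has upper limit at most $\omega$.

Let $\comp(Z)$ count the components of the graph with all buses and line
set $Z$. For $Y\subseteq D$, define
\begin{align*}
\nu(Y)&=\comp(D\setminus Y)-1,\\
\rho(Y)&=|Y|-\comp(E\setminus Y)+1,
\end{align*}
and put
\[
\eta=\min_{Y\subseteq D,\ \nu(Y)>0}\ \rho(Y)/\nu(Y).
\]

\begin{theorem}\label{th:grid}
In the flow-metered DC model, the largest protected bandwidth of a schedule
with budget $\omega$ is
\[
b^*(\omega)=\min\Bigl\{\omega,\ \eta\omega,\ \frac{\eta}{1+\eta}\Bigr\}.
\]
It is attained by a rotation schedule in which each device uses only its
economic setting and one other prescribed setting.
\end{theorem}
\begin{IEEEproof}
Let $\C^Y$ denote the vectors supported on $Y$. The $\bth$ with
$\mathbf A\bth\in\C^Y$ form a space of dimension
$\comp(E\setminus Y)-1=|Y|-\rho(Y)$. Hence $\dim(\mathbf G\C^Y)=\rho(Y)$.
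Define
\[
U_Y=\{\ba\in\ker\F_e:\ \ba=\mathbf0\text{ on }D\setminus Y\},\quad
V_Y=U_Y+\C^Y .
\]
Then $\dim U_Y=\nu(Y)$, $V_Y\cap\ker\F_e=U_Y$ and $\F_eV_Y=\mathbf G\C^Y$.
So $\dim V_Y=\nu(Y)+\rho(Y)$.

(Necessity): Let $\bx$ be admissible and $\ba\in U_Y$. Then
$\F(\bx)\ba=\mathbf G(\mathbf X-\mathbf X_e)\ba$, and
$(\mathbf X-\mathbf X_e)\ba\in\C^Y$. Thus $\dim(\F(\bx)V_Y)\le\rho(Y)$. For
a schedule with budget $\omega$ and protected bandwidth $b$, apply
Theorem~\ref{th:upper} to $U_Y$ and to $V_Y$:
\[
b\,\nu(Y)\le\omega\min\{\nu(Y),\rho(Y)\},\quad
b\,(\nu(Y)+\rho(Y))\le\rho(Y).
\]
A set $Y$ attaining $\eta$ gives $b\le b^*(\omega)$.

(Sufficiency): We use Rado's theorem with deficiency \cite{rado,perfect},
in the following dual form. Let $\mathcal S_j$, $j\in\mathcal J$, be
finitely many nonempty finite sets of linear functionals on a
finite-dimensional space. Choose one functional from each set. The least
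possible dimension of their common kernel is
\[
\max_{\mathcal Y\subseteq\mathcal J}\ (\dim Z_{\mathcal Y}-|\mathcal Y|),
\]
where $Z_{\mathcal Y}$ is the common kernel of all functionals in
$\bigcup_{j\notin\mathcal Y}\mathcal S_j$.

We may assume $b^*(\omega)>0$. First let $\omega$ be rational, and write
$\omega=k/K$ and $b^*(\omega)=d/K$ with integers $d,k,K$. Then
\begin{equation}\label{eq:dk}
d\le k,\qquad d\le\eta\min\{k,K-d\}.
\end{equation}
Set $\bx_t=\bx^e$ for $k<t\le K$. We seek $\bx_1,\dots,\bx_k$ for which
\begin{equation}\label{eq:ohm}
\mathbf A\bth_t=\mathbf X_t\ba(t),\qquad t=1,\dots,K,
\end{equation}
has only the zero solution. The unknowns are the vectors $\bth_t$ and a
vector polynomial $\ba$ of degree less than $d$.

Work in the space defined by the equations with $t>k$ or $l\notin D$. For
each remaining pair $(t,l)$, the two settings $\xi$ give two functionals
$(\mathbf A\bth_t)_l-\xi a_l(t)$. Both vanish exactly when
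$(\mathbf A\bth_t)_l=a_l(t)=0$. A set $\mathcal Y$ is a list
$Y_1,\dots,Y_k\subseteq D$. On $Z_{\mathcal Y}$, for $t\le k$, we have
$\mathbf H_e\bth_t\in U_{Y_t}$ and $\ba(t)-\mathbf H_e\bth_t\in\C^{Y_t}$,
so $\ba(t)\in V_{Y_t}$. For $t>k$ we have $\F_e\ba(t)=\mathbf0$.

We need one interpolation fact. Polynomials of degree less than $e\le k$
whose values at $t=1,\dots,k$ lie in given subspaces $W_t$ form a space of
dimension at most $(e/k)\sum_t\dim W_t$. To see this, evaluate at the $e$
points with the smallest $\dim W_t$. Now $\dim Z_{\mathcal Y}$ is the sum
of three dimensions.
\begin{itemize}
\item The elements with $\ba=\mathbf0$ contribute
$\sum_t(|Y_t|-\rho(Y_t))$.
\item The polynomials $\ba$ with $\F_e\ba\equiv\mathbf0$ have
$\ba(t)\in U_{Y_t}$. They contribute at most $(d/k)\sum_t\nu(Y_t)$.
\item The polynomials $\F_e\ba$ vanish at $k+1,\dots,K$. After these zeros
are divided out, they have degree less than $d'=(d-K+k)_+$ and values in
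$\mathbf G\C^{Y_t}$. They contribute at most $(d'/k)\sum_t\rho(Y_t)$.
\end{itemize}
Since $k-d'=\min\{k,K-d\}$ and $\eta\nu(Y_t)\le\rho(Y_t)$, \eqref{eq:dk}
gives
\[
\dim Z_{\mathcal Y}-|\mathcal Y|\le
\frac1k\sum_{t=1}^k\bigl(d\,\nu(Y_t)-(k-d')\rho(Y_t)\bigr)\le0 .
\]
Rado's theorem supplies the desired schemes.

By \eqref{eq:ohm}, the map $\ba\mapsto(\F(\bx_t)\ba(t))_{t\le K}$ is
injective on polynomials of degree less than $d$. Restricting it to
polynomials with coefficients in $W$ gives
$d\dim W\le\sum_t\dim(\F(\bx_t)W)$. So these $K$ schemes, with equal
shares, have $\beta\ge d/K$.

For irrational $\omega$, approximate from below by rationals. There are
only $2^{|D|}$ schemes with the prescribed settings. Their share vectors
form a compact set, on which $\beta$ is continuous. A limit point has
economic share at least $1-\omega$ and $\beta\ge b^*(\omega)$. In both
cases Theorem~\ref{th:main}(b) provides the schedule.
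\end{IEEEproof}

\begin{corollary}\label{co:omega}
In this model, a bandwidth $b>0$ can be protected if and only if
$b\le\eta/(1+\eta)$. The least budget is then
$\omega=b/\min\{1,\eta\}$.
\end{corollary}

We have $\rho(Y)=0$ exactly when every line of $Y$ is a single-line cut.
So $\eta>0$ exactly when the grid has no such cut and $D$ contains a
spanning tree. This recovers Theorems 1 and 2 of \cite{wang}. If the meters
on single-line cuts are protected, Theorem~\ref{th:grid} applies after
those lines are contracted, since their columns of $\mathbf G$ are zero.

Under full deployment, $1+\eta=\min_Y|Y|/(\comp(E\setminus Y)-1)$ is the
strength of the graph \cite{cunningham}. In a $j$-edge-connected grid, at
least $jr/2$ lines cross any partition into $r\ge2$ parts, so
$\eta\ge j/2-1$. With full deployment, every 3-edge-connected grid
therefore protects any $b\le1/3$ with $\omega=2b$. Every 4-edge-connected
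grid protects any $b\le1/2$ with $\omega=b$. The 3-bus system has
$\eta=1/2$, so no other schemes improve on the budget $2b$ of the case
study.

\section{Discussion}\label{sec:dis}

\subsection{Size of the Margin}

Theorem~\ref{th:main} locates the threshold but gives no numerical margin
near it. For slow attacks there is an explicit bound. Suppose that
$\|\F_i\|\le1$ and that $\F_{\sigma(t)}^*\F_{\sigma(t)}$ averages to at
least $\gamma\mathbf I$ over every $L$ consecutive slots. If $\ba$ has
spectrum in $[-b/2,b/2]$, then $\|\ba(\cdot+s)-\ba\|\le\pi bs\|\ba\|$. So
for $0\le s<L$,
\[
\Bigl(\sum_t\|\F_{\sigma(t+s)}\ba(t)\|^2\Bigr)^{1/2}
\le\mathcal E_\sigma(\ba)^{1/2}+\pi bL\|\ba\| .
\]
Squaring and averaging over $s$ gives the margin $(\sqrt\gamma-\pi bL)^2$
whenever $\pi bL<\sqrt\gamma$.

\subsection{The AC Model}

Stability persists locally in nonlinear models. Suppose that the noiseless
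measurements of scheme $i$ near an operating point are the zeros of a $C^1$
map $\mathbf g_i$, whose derivative at that point is $\F_i$. Let $\sigma$
have margin $c$ on $\Omega$. Choose balls around the operating points on
which $\|D\mathbf g_i-\F_i\|\le\sqrt c/2$. If the true and the falsified
measurements stay in these balls, then
$\|\mathbf g_i(\mathbf z+\ba)-\F_i\ba\|\le(\sqrt c/2)\|\ba\|$ in each slot.
For $\ba\in\mathcal B_\Omega$, the triangle inequality gives
\[
\sum_t\|\mathbf g_{\sigma(t)}(\mathbf z(t)+\ba(t))\|^2\ge(c/4)\|\ba\|^2 .
\]
We make no claim about larger AC attacks.

\subsection{Slow Loads in Place of a Slow Attacker}

Suppose that some meters are protected, and that the true injections and
the injections the operator will accept both have spectrum in $\Omega$.
Their difference $\bq$ then has spectrum in $\Omega$, however quickly the
attacker acts. In the DC model, the mismatch at the protected meters is
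$\F_{\sigma(t)}\bq(t)$, where $\F_i$ holds their power transfer
distribution factors under scheme $i$. Theorem~\ref{th:main} allows
arbitrary matrices, so it also gives the threshold in this setting.

\section{Conclusion and Future Work}\label{sec:con}

For band-limited attacks in linear measurement models, the security that
MMTD obtains from given time shares is exactly \eqref{eq:beta}. One
rotation attains it for all systems and all closed spectra below the
threshold. In flow-metered DC grids, a bandwidth $0<b\le\eta/(1+\eta)$
needs exactly the share $b/\min\{1,\eta\}$ away from the economic scheme.

Two questions remain open. Our step $\alpha$ comes from a category
argument, and we do not know whether every irrational step, or almost every
one, works. We also do not know the best margin near the threshold, which
would determine the attack size that a given noise level can hide.

\end{document}
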